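# What the Increments Count: $q,t$-Narayana Polynomials and Powers of the Diagonal Coinvariant Ideal

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent machine search for statistics on noncrossing partitions relies on the positivity of the increments $N_{n,k}(q,t)-N_{n-1,k}(q,t)$ of the $q,t$-Narayana polynomials. We ask what these increments count, and show that they form the Hilbert function of the tangent cone of $(\mathbb C^2)^{k-1}/\mathfrak S_{k-1}$ at the origin. This follows from an extension of Haiman's theorem on diagonal coinvariants to all powers of the defining ideal $I$: the ring $\mathbb C[x_1,y_1,\dots,x_d,y_d]/I^{r+1}$ has Frobenius series $h_r^\perp\nabla e_{d+r}$ and dimension $\binom{d+r+1}{r}(d+r+1)^{d-1}$. We also prove that the tangent cone is Gorenstein, reduced and irreducible. As an application, the skip statistic has an $h$-homogeneous partner exactly when $1\le h\le k-1$. For $h=1$ we give an explicit partner, which extends the machine-discovered leap statistic to all $k$.

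## 1 Introduction

When a sequence of polynomials grows coefficient by coefficient, one may hope that a single filtered ring lies behind all of its terms. Such a ring carries more information than the inequalities do, because multiplication relates different terms of the sequence.

Our starting point is the work of Cainelli, Luccioli, Iraci, D'Adderio and Paolini [4] on the $q,t$-Narayana polynomials $N_{n,k}(q,t)$. They prove that these polynomials grow with $n$, and use the increments to supervise a search for partners of the *skip* statistic on noncrossing partitions. They also impose *homogeneity*: translating a partition must raise the partner by a constant $h$. For $k=3$ they observe that only $h=1,2$ can occur, and they find the statistics *leap* and *mag* for these two values.

We ask which ring lies behind the increments, and which $h$ can occur for general $k$. The ring turns out to be that of multisymmetric polynomials in $k-1$ pairs of variables, filtered by the powers of its homogeneous maximal ideal. The admissible values of $h$ are the degrees of its generators that involve only the $y$ variables.

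Our contributions are the following.

- We determine the bigraded character of the quotient by every power of the diagonal coinvariant ideal (Theorem 4.1). The first power is Haiman's $(d+1)^{d-1}$ theorem.
- We deduce that the $q,t$-Narayana and $q,t$-Schröder polynomials are the Hilbert–Samuel functions of the diagonal invariants and alternants, respectively (Corollary 4.2).
- We prove that the associated graded ring of the invariants is a Gorenstein domain whose $h$-vector counts noncrossing partitions by rank, and we describe its variety (Theorem 4.3).
- We find all $h$ for which skip has an $h$-homogeneous partner (Theorem 4.5), and we extend leap to all $k$ (Proposition 4.6).

The longer proofs are in the appendices.

## 2 Related Work

**Diagonal coinvariants.** Haiman [14, 15] proved the conjecture of Garsia and Haiman [10] that the quotient by $I$ has Frobenius series $\nabla e_d$. We use his vanishing theorem, together with his idea of cutting out the punctual Hilbert scheme as a complete intersection in the universal family [13, 15]. Our new step is to add a point fixed at the origin. On the resulting modification of $\mathbb C^{2d}$, the ideal $I$ itself becomes a local complete intersection, which makes its powers accessible. The familiar higher analogues in [10] involve powers of a different ideal, the one generated by the alternants.

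**Narayana polynomials.** These were introduced in [8] and expressed through $\nabla$ in [2], building on Haglund [12]. Formulas with Delta operators appear in [1]. In these works $N_{n,k}$ is a multiplicity in a representation of a symmetric group, and no single ring relates the different values of $n$. Our symmetric function computation follows Haglund's use of Macdonald reciprocity in [12]. Skip, leap, mag and homogeneity are due to [4]. That paper also gives a partner of skip for all $k$, called mingarc, which is not homogeneous.

**Multisymmetric polynomials and tautological bundles.** Generators and relations for multisymmetric polynomials are studied in [7, 19], and symmetric powers of tautological bundles in [17]. We know of no earlier determination of the Hilbert–Samuel function or the tangent cone for general $d$. The multiplicity alone is a Segre number of the kind studied by Lehn [16], and may be familiar to specialists.

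## 3 $q,t$-Combinatorics Setup

### 3.1 Narayana Polynomials

We normalize $N_{n,k}$ as in [4]. By [2, Theorem 6.1], for $n\ge k\ge 2$,
$$N_{n,k}(q,t)=\langle \nabla e_{n-1},\,h_{k-1}h_{n-k}\rangle. \tag{1}$$
This polynomial is symmetric in $q$ and $t$. Put $N_{n,k}=0$ for $n<k$, and define the *increments*
$$D_{n,k}=N_{n,k}-N_{n-1,k}.$$
They have nonnegative coefficients, by an injection of polyominoes [4, Appendix A].

**Problem 3.1.** For fixed $k$, find a natural graded ring whose components have Hilbert series $D_{k,k},D_{k+1,k},\dots$

### 3.2 Noncrossing Partitions

Let $\mathsf{NC}(n,k)$ be the set of noncrossing partitions of $[n]$ with $n-k+1$ blocks, and let
$$\mathrm{skip}(\pi)=\sum_{\beta\in\pi}(\max\beta-\min\beta-|\beta|+1).$$
We regard $\mathsf{NC}(n,k)$ as a subset of $\mathsf{NC}(n+1,k)$ by appending a singleton. A *partner of skip* is a function $\mathrm{stat}\colon\bigcup_n\mathsf{NC}(n,k)\to\mathbb N$ such that
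$$\sum_{\pi\in \mathsf{NC}(n,k)}q^{\mathrm{skip}(\pi)}t^{\mathrm{stat}(\pi)}=N_{n,k}(q,t)\qquad\text{for all } n.$$
This is the refined setting of [4]. The *shift* of $\pi$ adds $1$ to every element and inserts the singleton $\{1\}$. A statistic is *$h$-homogeneous* if the shift always raises it by $h$.

**Problem 3.2.** For which $h$ and $k$ does skip have an $h$-homogeneous partner?

### 3.3 Diagonal Coinvariants

Throughout, $d=k-1\ge1$. The group $\mathfrak S_d$ acts diagonally on $S=\mathbb C[x_1,y_1,\dots,x_d,y_d]$. Let $\Lambda$ be the ring of invariants, $\mathfrak m$ its homogeneous maximal ideal, and $\Lambda^-$ the module of alternants. Put $I=\mathfrak mS$.

Write $V=(x,y)\subset\mathbb C[x,y]$. By Weyl's theorem, $\Lambda$ is generated by the power sums
$$p(f)=\sum_{i=1}^d f(x_i,y_i),\qquad f\in V.$$
We write $\mathrm{Hilb}$ and $\mathrm{Frob}$ for bigraded Hilbert and Frobenius series, with $q$ and $t$ recording the degrees in $x$ and $y$. The operator $h_r^\perp$ is the adjoint of multiplication by $h_r$ under the Hall scalar product.

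## 4 Results

### 4.1 Powers of the Ideal

**Theorem 4.1.** *For all $d\ge1$ and $r\ge0$,*
$$\mathrm{Frob}\big(S/I^{r+1}\big)=h_r^\perp\nabla e_{d+r}.$$

The proof is in Appendix A. The shuffle theorem [5] turns the right side into a sum over parking functions.

**Corollary 4.2.** *We have*
$$\dim S/I^{r+1}=\binom{d+r+1}{r}(d+r+1)^{d-1}.$$
*For $n\ge k=d+1$,*
$$N_{n,k}=\mathrm{Hilb}\big(\Lambda/\mathfrak m^{\,n-k+1}\big),\qquad D_{n,k}=\mathrm{Hilb}\big(\mathfrak m^{\,n-k}/\mathfrak m^{\,n-k+1}\big).$$
*Moreover, $\mathrm{Hilb}(\Lambda^-/\mathfrak m^{r+1}\Lambda^-)=\langle\nabla e_{d+r},h_re_d\rangle$, which is the $q,t$-Schröder polynomial of [12].*

*Proof.* At $q=t=1$ we have $\nabla e_s=\frac1{s+1}e_s[(s+1)X]$ by [10]. Applying $h_r^\perp$ with $s=d+r$ gives $\frac1{s+1}\binom{s+1}{r}e_d[(s+1)X]$. Pairing with $h_1^d$ gives the dimension.

The projections of $S$ onto $\Lambda$ and $\Lambda^-$ are $\Lambda$-linear, so they send $I^{r+1}$ onto $\mathfrak m^{r+1}$ and $\mathfrak m^{r+1}\Lambda^-$. Now pair Theorem 4.1 with $h_d$ and with $e_d$, and use (1). ∎

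| $\dim S/I^{r+1}$ | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| $d=1$ | 1 | 3 | 6 | 10 |
| $d=2$ | 3 | 16 | 50 | 120 |
| $d=3$ | 16 | 125 | 540 | 1715 |

By Haiman's theorem, $h_r^\perp\nabla e_{d+r}$ is also the Frobenius series of the $\mathfrak S_r$-invariants in the diagonal coinvariants of $\mathfrak S_{d+r}$. That ring is a quotient of $S$ too, but by a different ideal. For $d=2$ and $r=1$, its ideal contains $x_1^2+x_1x_2+x_2^2$, which is not in $I^2$.

### 4.2 The Tangent Cone

Corollary 4.2 solves Problem 3.1 with the ring
$$A=\bigoplus_{r\ge0}A_r,\qquad A_r=\mathfrak m^r/\mathfrak m^{r+1}.$$
This is the coordinate ring of the tangent cone of $(\mathbb C^2)^d/\mathfrak S_d$ at the origin.

**Theorem 4.3.**

1. *The ring $A$ is a domain. Its spectrum is the variety of polynomials $g$ in two variables, without constant term, such that $g$ and all its partial derivatives span a space of dimension at most $d+1$.*
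2. *The ring $A$ is Gorenstein.*
3. *We have*
$$\sum_{r\ge0}(\dim A_r)\,z^r=\frac{\sum_{j=1}^d|\mathsf{NC}(d,j)|\,z^{j-1}}{(1-z)^{2d}}.$$
*In particular, the multiplicity of $\Lambda$ at $\mathfrak m$ is the Catalan number $\frac1{d+1}\binom{2d}{d}$.*

The proof is in Appendix B. The absence of zero divisors in $A$ sharpens the monotonicity proved in [4].

**Corollary 4.4.** *Fix $k\ge2$ and integers $a,b$. Then $D_{n,k}-q^at^bD_{n-1,k}$ has nonnegative coefficients for all $n$ if and only if $a,b\ge 0$ and $1\le a+b\le k-1$.*

*Proof.* By (1), $N_{k+1,k}=N_{k+1,2}$. By Corollary 4.2 for one pair of variables, this equals $\mathrm{Hilb}(\mathbb C[x,y]/V^k)$. Hence
$$\mathrm{Hilb}(A_1)=D_{k+1,k}=\sum_{\substack{a,b\ge0\\ 1\le a+b\le k-1}}q^at^b.$$
Since $D_{k,k}=1$, the case $n=k+1$ proves necessity.

Conversely, choose a nonzero $\theta\in A_1$ of bidegree $(a,b)$. Multiplication by $\theta$ is injective, so the polynomial in question is $\mathrm{Hilb}(A_{n-k}/\theta A_{n-k-1})$. ∎

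### 4.3 Homogeneous Partners

**Theorem 4.5.** *For $k\ge2$, skip has an $h$-homogeneous partner if and only if $1\le h\le k-1$.*

*Proof.* Let $m(\pi)$ be the largest element of a non-singleton block. A statistic is a partner exactly when
$$G_n:=\sum_{m(\pi)=n}q^{\mathrm{skip}(\pi)}t^{\mathrm{stat}(\pi)}$$
equals $D_{n,k}$ for all $n$.

Call $\pi$ *primitive* if $\{1\}$ is not a block. Every partition is an iterated shift of a unique primitive one. The shift preserves skip and raises $m$ by $1$. An $h$-homogeneous statistic is therefore freely determined by its values on primitive partitions, and $G_n-t^hG_{n-1}$ is the primitive part of $G_n$. Thus it is a partner exactly when
$$\sum_{\substack{\pi\text{ primitive}\\ m(\pi)=n}}q^{\mathrm{skip}(\pi)}t^{\mathrm{stat}(\pi)}=D_{n,k}-t^hD_{n-1,k}\qquad\text{for all }n. \tag{2}$$
The two sides agree at $t=1$, because skip has distribution $N_{n,k}(q,1)$ (see [4] or Proposition 4.6). So values satisfying (2) can be assigned if and only if the right side always has nonnegative coefficients. Apply Corollary 4.4. ∎

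For $k=3$, put $\xi=x_1-x_2$ and $\eta=y_1-y_2$. Then $\Lambda=\mathbb C[p(x),p(y),\xi^2,\xi\eta,\eta^2]$, and
$$\sum_n D_{n,3}\,z^{n-3}=\frac{1-q^2t^2z^2}{(1-qz)(1-tz)(1-q^2z)(1-qtz)(1-t^2z)}.$$
The values $h=1$ and $h=2$ seen in [4] come from the generators $p(y)$ and $\eta^2$.

### 4.4 Extending Leap

For $h=1$ there is a short formula. An *arc* of $\pi$ is a pair $i<j$ of consecutive elements of a block. The *depth* of a block $\beta$ is the number of arcs with $i<\min\beta$ and $\max\beta<j$. An arc has the depth of its block.

Let $b_\ell$ be the number of arcs of depth $\ell$. For a block $\beta$ of depth $\ell$, consider the arcs with $i>\max\beta$. Let $u(\beta)$ count those of depth $\ell$, and let $v(\beta)$ count those of depth $\ell-1$. Put $\bar u(\beta)=b_\ell+1-u(\beta)$ if $u(\beta)>0$, and $\bar u(\beta)=0$ otherwise. Define
$$\mathrm{leap}(\pi)=\sum_{\beta\in\pi}\big(\bar u(\beta)+v(\beta)\big).$$

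**Proposition 4.6.** *For every $k\ge2$, leap is a $1$-homogeneous partner of skip. For $k=3$ it is the leap statistic of [4].*

The proof, in Appendix C, is independent of the results above.

## 5 Conclusions and Future Directions

For fixed $k$, all the polynomials $N_{n,k}(q,t)$ describe one singular point, and the homogeneous partners of skip reflect multiplication in its tangent cone.

Three questions remain open here. First, Theorem 4.5 is an existence result for $h\ge2$, and we have no closed formula extending mag to $k\ge4$. Equation (2) gives feasible targets for a search with the methods of [4]. Second, one would like a basis of $S/I^{r+1}$ indexed by parking functions. Third, Theorem 4.3 suggests asking whether, for a real reflection group $W$ acting on $\mathfrak h$, the multiplicity of $(\mathfrak h\oplus\mathfrak h^*)/W$ is the $W$-Catalan number.

## Appendix A: Hilbert Scheme Background & Proof of Theorem 4.1

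### A.1 Background

Let $M=(1-q)(1-t)$, and let $\tilde H_\mu$ be the modified Macdonald polynomial. Write $a,l,a',l'$ for the arm, leg, coarm and coleg of a cell of $\mu$, and set
$$B_\mu=\sum q^{a'}t^{l'},\qquad T_\mu=\prod q^{a'}t^{l'},$$
$$\Pi_\mu=\prod_{(a',l')\ne(0,0)}(1-q^{a'}t^{l'}),\qquad w_\mu=\prod(q^a-t^{l+1})(t^l-q^{a+1}).$$
The operator $\nabla$ is defined by $\nabla\tilde H_\mu=T_\mu\tilde H_\mu$. We use four standard identities [10, 11, 12].

- **(M1)** The star scalar product satisfies $\langle\tilde H_\lambda,\tilde H_\mu\rangle_*=\delta_{\lambda\mu}w_\mu$. Under it, $h_a^\perp$ is adjoint to multiplication by $e_a[X/M]$.
- **(M2)** $h_b[X/M]\,e_{s-b}[X/M]=\sum_{\lambda\vdash s}e_b[B_\lambda]\tilde H_\lambda[X]/w_\lambda$.
- **(M3)** For nonempty $\lambda$ and $\mu$, $\ \Pi_\mu\tilde H_\lambda[MB_\mu]=\Pi_\lambda\tilde H_\mu[MB_\lambda]$.
- **(M4)** For $s\ge1$, $\ e_s=\sum_{\mu\vdash s}MB_\mu\Pi_\mu\tilde H_\mu/w_\mu$.

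Let $\mathcal H$ be the Hilbert scheme of $k=d+1$ points in $\mathbb C^2$. Its tautological bundle $B$ has fiber $\mathbb C[x,y]/J$ at the ideal $J$. At the monomial ideal $J_\mu$, this fiber has Hilbert series $B_\mu$. Put $E=B/\mathcal O$. This bundle has rank $d$, and the trace $\mathrm{tr}\colon B\to\mathcal O$ splits it off as a summand of $B$. Pullbacks of bundles are denoted by the same letters.

Let $\rho\colon\mathcal X\to\mathcal H$ be the isospectral Hilbert scheme, that is, the reduced fiber product of $\mathcal H$ and $(\mathbb C^2)^k$ over $(\mathbb C^2)^k/\mathfrak S_k$. Put $P=\rho_*\mathcal O_{\mathcal X}$. Let $Z\subset\mathcal H$ be the scheme-theoretic fiber over the origin. It is cut out by the functions $\mathrm{tr}(f)$ with $f\in V$. We use the following theorems.

- **(H1)** $\mathcal X$ is integral and Cohen–Macaulay of dimension $2k$, and $P$ is a vector bundle whose fibers afford the regular representation [14].
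- **(H2)** For $l\ge0$, the bundle $B^{\otimes l}$ has no higher cohomology on $\mathcal X$. The natural map
$$\mathbb C[x_1,y_1,\dots,x_k,y_k]\otimes\mathbb C[x,y]^{\otimes l}\to H^0(\mathcal X,B^{\otimes l})$$
is surjective, and it is bijective for $l=0$ [15, Theorem 2.1].
- **(H3)** $Z$ is projective, reduced and irreducible of dimension $d$ ([3] and [13, Proposition 2.10]).
- **(H4)** For a torus-equivariant vector bundle $G$ on $\mathcal H$ [15, Section 3],
$$\sum_i(-1)^i\,\mathrm{Frob}\,H^i(\mathcal X,G)=\sum_{\mu\vdash k}\frac{T_\mu}{w_\mu}\,\mathrm{Hilb}(G|_{J_\mu})\,\tilde H_\mu .$$

We also need an elementary fact, proved by splitting into short exact sequences.

**Lemma A.1.** *Let $0\to K_s\to\dots\to K_0\to G\to0$ be an exact sequence of sheaves in which no $K_j$ has higher cohomology. Then $G$ has no higher cohomology, and the sequence remains exact on global sections. The same holds for direct images under a morphism.*

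### A.2 Fixing a Point at the Origin

Let $Y\subset\mathcal X$ be the subscheme $x_k=y_k=0$. Translation gives $\mathcal X\cong Y\times\mathbb C^2$. Hence $Y$ is integral and Cohen–Macaulay of dimension $2d$, and $x_k,y_k$ is a regular sequence. Both $\mathfrak S_d$ and the torus act on $Y$.

The scheme $Y$ is reduced, and every subscheme of $\mathbb C^2$ that it parametrizes contains the origin. So evaluation at the origin is a well-defined map $B\to\mathcal O_Y$. Define the equivariant map
$$\tau\colon E\to\mathcal O_Y,\qquad \tau(f)=\mathrm{tr}(f)-k\,f(0).$$
The elements $f\in V$ generate $E$, and for them $\tau(f)=\sum_{i\le k}f(x_i,y_i)=p(f)$. The image of $\tau$ is therefore the ideal sheaf $\mathcal I=I\mathcal O_Y$.

The zero scheme $W$ of $\mathcal I$ is supported on $\rho^{-1}(Z)$. By (H3) its codimension in $Y$ is $d$, which is the rank of $E$. Since $Y$ is Cohen–Macaulay, $\tau$ is locally given by a regular sequence. Thus the Koszul complex $\bigwedge^\bullet E$ resolves $\mathcal O_W$, and $\tau$ induces an isomorphism of graded algebras
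$$\bigoplus_r\mathrm{Sym}^rE|_W\cong\bigoplus_r\mathcal I^r/\mathcal I^{r+1}. \tag{3}$$

**Lemma A.2.** *We have $H^0(Y,\mathcal O_Y)=S$. The sheaf $\mathrm{Sym}^rE|_W$ has no higher cohomology, and $S\otimes V^{\otimes r}$ surjects onto its global sections. Moreover,*
$$\mathrm{Frob}\,H^0(W,\mathrm{Sym}^rE)=h_1^\perp\sum_{\mu\vdash d+1}\frac{MT_\mu\Pi_\mu\,h_r[B_\mu-1]}{w_\mu}\tilde H_\mu. \tag{4}$$

*Proof.* The bundle $G_j=\bigwedge^jE\otimes\mathrm{Sym}^rE$ is a summand of $B^{\otimes(j+r)}$. By (H2) it has no higher cohomology on $\mathcal X$.

Tensor $G_j$ with the Koszul complex of $x_k,y_k$ and apply Lemma A.1. This shows that $G_j$ has no higher cohomology on $Y$, and that
$$H^0(Y,G_j)=H^0(\mathcal X,G_j)/(x_k,y_k),\qquad \mathrm{Frob}\,H^0(Y,G_j)=M\,h_1^\perp\,\mathrm{Frob}\,H^0(\mathcal X,G_j).$$
Here $h_1^\perp$ is restriction from $\mathfrak S_k$ to $\mathfrak S_d$. The case $j=r=0$ gives $H^0(Y,\mathcal O_Y)=S$.

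Next apply Lemma A.1 to the Koszul resolution $G_\bullet|_Y$ of $\mathrm{Sym}^rE|_W$. This gives the vanishing, and shows that $H^0(Y,G_0)$ surjects onto $H^0(W,\mathrm{Sym}^rE)$. The map $B^{\otimes r}\to\mathrm{Sym}^rE$ is a split surjection, and constants vanish in $E$. So the surjectivity claim follows from (H2).

Finally, the Frobenius series is $\sum_j(-1)^j\,\mathrm{Frob}\,H^0(Y,G_j)$. Evaluate this with (H4), using $\sum_j(-1)^je_j[B_\mu-1]=\Pi_\mu$. ∎

**Proposition A.3.** *There is an isomorphism of graded algebras, respecting the bigrading and the action of $\mathfrak S_d$,*
$$\bigoplus_r I^r/I^{r+1}\cong\bigoplus_rH^0(W,\mathrm{Sym}^rE).$$

*Proof.* Let $I_r=H^0(Y,\mathcal I^r)$. This is a homogeneous ideal of $S$ containing $I^r$. The map
$$I_r\to H^0(Y,\mathcal I^r/\mathcal I^{r+1})$$
has kernel $I_{r+1}$. Under (3), the section $g\otimes f_1\otimes\dots\otimes f_r$ corresponds to the class of $g\,p(f_1)\cdots p(f_r)$, which lies in $I^r$. By Lemma A.2 the map is therefore already surjective on $I^r$. Hence $I_r=I^r+I_{r+1}$, and by iteration
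$$I_r=I^r+I_s\qquad\text{for all }s\ge r.$$

Since $Y$ is integral, $S$ embeds in the local ring of $Y$ at a point of $W$. Krull's intersection theorem then gives $\bigcap_sI_s=0$. Each homogeneous component of $S$ is finite-dimensional, so it meets $I_s$ trivially for large $s$. It follows that $I_r=I^r$ for all $r$, which proves the proposition. ∎

### A.3 A Symmetric Function Identity

For $a,b\ge0$, define a symmetric function of degree $d$ by
$$\Psi_{a,b}=h_a^\perp\sum_{\mu\vdash d+a}\frac{MT_\mu\Pi_\mu\,h_b[B_\mu]}{w_\mu}\tilde H_\mu .$$

**Lemma A.4.** $\Psi_{a,b}=\Psi_{b,a}$.

*Proof.* Fix $\nu\vdash d$ and write $e_a[X/M]\,\tilde H_\nu=\sum_{\mu\vdash d+a}c_\mu\tilde H_\mu$. By (M1),
$$\langle\Psi_{a,b},\tilde H_\nu\rangle_*=M\sum_\mu c_\mu\Pi_\mu T_\mu h_b[B_\mu].$$
We have $T_\mu=e_{d+a}[B_\mu]$. Evaluating (M2) at $X=MB_\mu$ and then using (M3) gives
$$\Pi_\mu T_\mu h_b[B_\mu]=\sum_{\lambda\vdash d+a+b}\frac{e_b[B_\lambda]}{w_\lambda}\,\Pi_\lambda\tilde H_\mu[MB_\lambda].$$
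Multiply by $c_\mu$ and sum over $\mu$. By the definition of $c_\mu$,
$$\langle\Psi_{a,b},\tilde H_\nu\rangle_*=M\sum_{\lambda\vdash d+a+b}\frac{\Pi_\lambda\,e_a[B_\lambda]\,e_b[B_\lambda]\,\tilde H_\nu[MB_\lambda]}{w_\lambda}.$$
This is symmetric in $a$ and $b$, and the $\tilde H_\nu$ form a basis. ∎

*Proof of Theorem 4.1.* We have $\sum_{j\le r}h_j[B_\mu-1]=h_r[B_\mu]$. So Proposition A.3 and (4) give $\mathrm{Frob}(S/I^{r+1})=\Psi_{1,r}$. By Lemma A.4 this equals $\Psi_{r,1}$, which is $h_r^\perp\nabla e_{d+r}$ by (M4). ∎

## Appendix B: Proof of Theorem 4.3

### B.1 The Variety and Its Hilbert Series

Let $F=\mathrm{Spec}\,B\subset\mathcal H\times\mathbb C^2$ be the universal family, and let $F_0\subset\mathcal H$ be its fiber over the origin of $\mathbb C^2$.

Consider the algebra map $B\to P^{\mathfrak S_d}$ given by $f\mapsto f(x_k,y_k)$. It is surjective by Weyl's theorem, because $p(f)=\mathrm{tr}(f)-f(x_k,y_k)$. Both sides are bundles of rank $k$, so it is an isomorphism. Thus $\mathcal X/\mathfrak S_d=F$. Since taking invariants is exact, we also get $Y/\mathfrak S_d=F_0$ and $W/\mathfrak S_d=F_0\cap Z$. The last scheme equals $Z$, because $Z$ is reduced and all its points lie in $F_0$.

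Now take invariants in Appendix A.2. The Koszul complex of $\tau\colon E\to\mathcal O_{F_0}$ resolves $\mathcal O_Z$, and
$$A\cong\bigoplus_rH^0(Z,\mathrm{Sym}^rE),\qquad H^i(Z,\mathrm{Sym}^rE)=0\quad(i>0). \tag{5}$$

*Proof of part 1.* By (5), $A$ is the ring of functions on the vector bundle
$$\{(J,\lambda): J\in Z,\ \lambda\in(V/J)^*\}.$$
This scheme is integral by (H3), so $A$ is a domain.

Every $J\in Z$ contains $V^k$, so $A$ is generated by the image of $V/V^k$. Hence $\mathrm{Spec}\,A$ is the closure of the image of the bundle in $(V/V^k)^*$. That image is closed, because $Z$ is projective.

Each $\lambda\in(V/V^k)^*$ has the form $\lambda(f)=(f(\partial)g)(0)$ for a unique polynomial $g$ of degree at most $d$ without constant term. It vanishes on an ideal $J\subset V$ exactly when
$$J\subset\mathrm{Ann}(g)=\{f:f(\partial)g=0\}.$$
For $g\neq0$, the ideal $\mathrm{Ann}(g)$ is $V$-primary, and its colength is the dimension of the span of $g$ and its derivatives. A $V$-primary ideal contains $V$-primary ideals of every larger colength. So some $J\in Z$ lies in $\mathrm{Ann}(g)$ exactly when that dimension is at most $k$. This condition already forces $\deg g\le d$. ∎

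*Proof of part 3.* By Corollary 4.2,
$$\dim\Lambda/\mathfrak m^{r+1}=N_{d+r+1,d+1}(1,1)=\frac{(d+r)!\,(d+r+1)!}{d!\,(d+1)!\,r!\,(r+1)!}.$$
By Euler's transformation, the generating function of these numbers is
$${}_2F_1(d+1,d+2;2;z)=(1-z)^{-2d-1}\,{}_2F_1(1-d,-d;2;z).$$
The coefficient of $z^{j-1}$ in the last factor is $\frac1j\binom{d-1}{j-1}\binom d{j-1}=|\mathsf{NC}(d,j)|$. Multiply by $1-z$. ∎

### B.2 The Gorenstein Property

Let $\mathcal H'$ be the Hilbert scheme of $d$ points, with bundles $B'$ and $E'=B'/\mathcal O$. The nested Hilbert scheme parametrizes pairs $J\subset J'$ with $J\in\mathcal H$ and $J'\in\mathcal H'$. It carries the line bundle $L=\ker(B\to B')$, and it maps to $\mathbb C^2$ by taking the support of $J'/J$. We use the following facts about it.

- It is smooth and irreducible of dimension $2k$, with canonical bundle $L^{-1}$ [14, Sections 3.5–3.6].
- Its maps to $\mathcal H'\times\mathbb C^2$ and to $F$ are projective and birational [9].
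- $F$ has rational singularities [18, Theorem 1.1]. (For $k=2$ it is smooth.)
- The pairs with $J\in Z$ form a projective subset of dimension $d$ [6, 9].

Let $Q$ be the fiber of the nested Hilbert scheme over $0\in\mathbb C^2$. Translation splits off a factor $\mathbb C^2$ from all these spaces. So $Q$ is smooth and irreducible of dimension $2d$, with $\omega_Q\cong L^{-1}$. It has projective birational maps $\phi\colon Q\to\mathcal H'$ and $\psi\colon Q\to F_0$. Since $\mathcal H'$ is smooth and $F_0$ has rational singularities,
$$R\phi_*\mathcal O_Q=\mathcal O_{\mathcal H'},\qquad R\phi_*L^{-1}\cong\omega_{\mathcal H'},\qquad R\psi_*\mathcal O_Q=\mathcal O_{F_0}. \tag{6}$$

Let $\tilde Z=\psi^{-1}(Z)$ be the zero scheme of $\tau$ on $Q$. It has codimension $d$, so the Koszul complex $\bigwedge^\bullet E$ resolves $\mathcal O_{\tilde Z}$. By (6) and the projection formula, $R\psi_*\mathcal O_{\tilde Z}=\mathcal O_Z$. Hence (5) also holds with $\tilde Z$ in place of $Z$.

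On $Q$ there is an exact sequence of vector bundles $0\to L\to E\to E'\to0$. Let $\sigma\in H^0(Q,L^{-1}\otimes E)$ be the section given by the inclusion.

**Lemma B.1.** $R\phi_*(L^{-1}|_{\tilde Z})=0$.

*Proof.* The sheaf $L^{-1}|_{\tilde Z}$ is resolved by the bundles $L^{-1}\otimes\bigwedge^jE$. Each of them is an extension of $L^{-1}\otimes\bigwedge^jE'$ by $\bigwedge^{j-1}E'$. By (6) and the projection formula, they have no higher direct images. By Lemma A.1, it remains to show that
$$\tau\colon\phi_*(L^{-1}\otimes E)\to\phi_*L^{-1}$$
is surjective.

Let $U\subset\mathcal H'$ be the open set of subschemes that miss the origin. Its complement has codimension $2$, and $\phi$ is an isomorphism over $U$. There, $L$ is generated by the idempotent supported at the origin, on which $\tau$ takes the value $1-k\ne0$. So $\tau(\sigma)$ is a section of the line bundle $\phi_*L^{-1}$ with no zero on $U$. A nonempty zero locus would be a divisor, so $\tau(\sigma)$ generates $\phi_*L^{-1}$ everywhere. ∎

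*Proof of part 2.* For $r\ge0$, with $\mathrm{Sym}^{-1}E=0$, we have an exact sequence on $\tilde Z$:
$$0\to\mathrm{Sym}^{r-1}E\xrightarrow{\ \sigma\ }L^{-1}\otimes\mathrm{Sym}^rE\to L^{-1}\otimes\mathrm{Sym}^rE'\to0.$$
The last term has no cohomology in any degree, by Lemma B.1 and the projection formula. Together with (5), this gives an isomorphism of complexes of $A$-modules
$$\bigoplus_rR\Gamma(\tilde Z,L^{-1}\otimes\mathrm{Sym}^rE)\cong A, \tag{7}$$
where the right side is generated by $\sigma$.

Let $C=\mathrm{Spec}_{\tilde Z}\,\mathrm{Sym}\,E$. It is a local complete intersection of pure dimension $2d$. Adjunction gives $\omega_{\tilde Z}\cong L^{-1}\otimes(\det E)^{-1}$, and $\omega_{C/\tilde Z}\cong\det E$. Hence $\omega_C\cong L^{-1}$.

The map $\gamma\colon C\to\mathrm{Spec}\,A$ is proper, because $C$ is closed in $\tilde Z\times(V/V^k)^*$. By (5) for $\tilde Z$, we have $R\gamma_*\mathcal O_C=A$. Grothendieck duality and (7) now give the dualizing complex of $A$:
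$$\omega_A^\bullet\cong R\mathrm{Hom}_A(R\gamma_*\mathcal O_C,\omega_A^\bullet)\cong R\gamma_*\omega_C[2d]\cong A[2d].$$
Therefore $A$ is Gorenstein. ∎

## Appendix C: The Leap Statistic

We recall the area words of [2, Section 2 and Corollary 3.2]. They use the alphabet $\bar0<1<\bar1<2<\cdots$. A word starts with its only $\bar0$, and each letter is at most the successor of the previous one. The polyominoes counted by $N_{n,k}$ correspond to the words with $n-k+1$ unbarred and $k$ barred letters.

The *area* of a word is the sum of its letters, ignoring bars. Its *dinv* is the number of pairs of positions in which the later letter is the successor of the earlier one. After subtracting $n$ from both statistics, their joint distribution is $N_{n,k}(q,t)$ [2, Theorems 4.1 and 6.2].

*Proof of Proposition 4.6.*

**From partitions to words.** Associate a plane tree with $\pi\in\mathsf{NC}(n,k)$, ordering children from left to right:

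- the children of the root are the blocks of depth $0$;
- the children of a block are its arcs;
- the children of an arc are the blocks directly under it.

This is a bijection onto the plane trees with $n-k+1$ vertices on odd levels and $k$ on even levels. To invert it, walk around the tree and number the visits to vertices on odd levels. Label the levels by $\bar0,1,\bar1,\dots$. Reading these labels in preorder gives a bijection with area words.

Let $a_\ell$ be the number of blocks of depth $\ell$. The normalized area is
$$\sum_\ell\ell(a_\ell+b_\ell)=\sum_\beta|\beta|\,\mathrm{depth}(\beta).$$
This counts the pairs formed by an arc and an integer strictly inside it, so it equals $\mathrm{skip}(\pi)$.

Among the pairs counted by dinv, exactly $n$ consist of a parent and its child. In each of the others, the first vertex lies strictly to the left of the parent of the second, on the same level as that parent. So the normalized dinv is
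$$\sum_\beta\big(u(\beta)+\bar v(\beta)\big),$$
where $\bar v(\beta)=b_{\ell-1}-1-v(\beta)$ if $\beta$ has depth $\ell\ge1$, and $\bar v(\beta)=0$ at depth $0$.

**The pairing.** Fix all the numbers $a_\ell$ and $b_\ell$, which fixes skip. The tree is determined by independent choices of weakly increasing parent maps between consecutive levels. For each depth $\ell$ that occurs, these choices amount to the following data:

- the values of $u$ on all blocks of depth $\ell$ except the last, which form an arbitrary multiset of size $a_\ell-1$ in $\{0,\dots,b_\ell\}$ (the last block has $u=0$);
- for $\ell\ge1$, the values of $v$ on the blocks of depth $\ell$, which form an arbitrary multiset of size $a_\ell$ in $\{0,\dots,b_{\ell-1}-1\}$.

The substitutions $u\mapsto\bar u$ and $v\mapsto\bar v$ are involutions of these ranges. Applying them to all the multisets gives an involution of $\mathsf{NC}(n,k)$ that preserves skip and exchanges the normalized dinv with leap. Since $N_{n,k}$ is symmetric in $q$ and $t$, the pair $(\mathrm{skip},\mathrm{leap})$ has distribution $N_{n,k}$.

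**Homogeneity.** A singleton added at either end changes no other term of leap, and it has $v=0$. At the right end it has $\bar u=0$, so leap is well defined on $\bigcup_n\mathsf{NC}(n,k)$. At the left end it has $u=b_0\ge1$, so $\bar u=1$. Thus leap is $1$-homogeneous.

**The case $k=3$.** We list the nonzero contributions from left to right.

- For a single block $abc$, they give $(a-1)+(b-a-1)=b-2$.
- For $ab\mid ce$ with $a<c<e<b$, they give $(a-1)+(c-a-1)=c-2$.
- For $ab\mid ce$ with $a<b<c<e$, they give $(a-1)+2+(b-a-1)+2(c-b-1)=c-2+(c-b)$.

These are the values of leap in [4]. ∎
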